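\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\one}{\mathbf{1}}

\title{How many averages does bias correction need?\\ Limits of distributed inference for the extreme value index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divide-and-conquer estimator of the extreme value index is a function of a few averages of statistics computed on $m$ machines with $n$ observations each. We show that exactly $2r+1$ averages are needed to remove $r$ bias terms with unknown exponents. With that many, the minimax rate $(mn)^{-\theta}$ of the combined sample is attained. With fewer, a power of $m$ is lost, whatever the local statistics and the final formula, provided the formula tolerates rounding errors that are small relative to the standard errors. In the usual third order setting, three averages are therefore necessary and sufficient. For the plain average of arbitrary local estimators, and $m$ up to a power of $n$, we find the best rate up to logarithms. It is $n^{-\theta}m^{-\kappa}$, where $\kappa<\theta$ is an explicit arccosine. No method of correcting the bias on each machine before averaging attains the oracle minimax rate when $m\to\infty$, however slowly.
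\end{abstract}

\section{Introduction}

Let $F$ be a heavy-tailed distribution function with extreme value index $\gamma>0$, so that $U(t)=F^{\leftarrow}(1-1/t)$, $t>1$, is regularly varying with index $\gamma$. The classical estimator of $\gamma$ is due to Hill (1975). It is biased because $U$ is only approximately a power function, and the leading terms of its bias are powers of the sample fraction with unknown exponents. Estimating and removing these terms improves the rate of convergence; see Feuerverger and Hall (1999) and Gomes et al.\ (2000).

Suppose that $N=mn$ independent observations from $F$ are held by $m$ machines, $n$ on each, and cannot be combined. In a divide-and-conquer (DC) algorithm, every machine computes a few statistics. A central machine averages each of them over the machines and inserts the averages into a formula. The benchmark is the accuracy available from the oracle sample of all $N$ observations.

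Chen et al.\ (2022a) analyse the average of local Hill estimators, and Daouia et al.\ (2021) study weighted and bias-reduced versions. Chen et al.\ (2022b) construct a bias corrected estimator from five averages and show that it has the limit law of its oracle counterpart. Since data owners wish to release as little as possible, they also propose variants with three averages and with one, and leave the theory of both open. The last variant corrects the bias locally and averages the results. It is unstable in their simulations when $m$ is large. This raises two questions. How many averages does bias correction really need? Could a better local correction make a single average work?

We answer both in the minimax sense, for tails with $r$ bias terms whose exponents lie in $[-\eta,-\beta]$ and with a remainder of order $t^{-\eta}$. Put
\begin{equation}\label{exponents}
\theta=\frac{\eta}{2\eta+1},\qquad
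\kappa=\frac1\pi\arccos\left[\frac{\sin\{\pi/(4\eta+2)\}}{\sin\{(2\beta+1)\pi/(4\eta+2)\}}\right]<\theta .
\end{equation}
The oracle rate is $N^{-\theta}$, and $2r+1$ averages attain it. Our main result is that any algorithm with at most $2r$ averages loses at least a factor of order $m^{(\theta-\kappa)/2}$. The local statistics may be nonlinear and may differ between machines. We also show that the best plain average of local estimators loses the factor $m^{\theta-\kappa}$, up to powers of $\log m$.

In many problems, averaging is rate optimal when $m$ grows slowly enough (Zhang et al., 2013; Volgushev et al., 2019). Failures of particular averaging methods are known in other models (Banerjee et al., 2019; Szab\'o and van Zanten, 2019). Here every local estimator fails, for every $m\to\infty$. For a single sample, minimax theory for $\gamma$ is developed by Hall and Welsh (1984), Drees (2001) and Carpentier and Kim (2015). Zhou (2026) obtains uniformly valid confidence sets under a bias term of unknown exponent, and stresses that this exponent is weakly identified near the Pareto law. The same feature drives our lower bounds. To our knowledge, there is no earlier lower bound on the number of averages in this problem.

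The proofs build on several known ideas. The sufficient count comes from the method of Prony and Shanks (Shanks, 1955), made stable by polynomial interpolation as in Wu and Yang (2020). The necessary count resembles the one for sparse recovery from linear measurements (Cohen et al., 2009). That linear and additive estimators face a convexified problem is a theme of Cai and Low (2004) and Polyanskiy and Wu (2019). Exponents like $\kappa$ are typical of analytic continuation. As $\eta\to\infty$, $1-2\kappa$ tends to the exponent that Brown and Grabovsky (2024) find for extrapolating completely monotone functions.

Section 2 describes the model, the algorithms and the estimator. Section 3 states the main results, and Section 4 illustrates them. Section 5 discusses an extension and what remains open. All proofs are in the Appendix.

Throughout, $c$, $C$, $n_0$ and $m_0$ denote positive constants that depend only on the parameters $(r,\beta,\eta,D)$ of the model and may change from line to line. We always assume $n\ge n_0$.

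\section{Bias Correction Methodology}

Fix an integer $r\ge1$ and constants $0<\beta<\eta$ and $D\ge2$. Let $\cH$ be the class of distributions on $(0,\infty)$ such that, for all $t>1$,
\begin{equation}\label{class}
\log U(t)=a_0+\gamma\log t+\sum_{l=1}^r a_lt^{\rho_l}+R(t),\qquad |R(t)|\le \frac{Dt^{-\eta}}{1-1/t},
\end{equation}
where $a_0\in\R$, $0<\gamma\le D$, and $|a_l|\le D$, $\rho_l\in[-\eta,-\beta]$ for $1\le l\le r$. The denominator allows $\log U$ to be unbounded near $t=1$. The case $r=1$ is the usual explicit form of the third order condition, with second order parameter $\rho=\rho_1$ and $\eta=|\rho+\tilde\rho|$, where $\tilde\rho$ is the third order parameter. The class contains the standard Pareto law $F_0$, for which $U(t)=t$. We write $\E_0$ for expectation under $F_0$.

Let $\bX_j$ be the sample on machine $j$. A \emph{DC algorithm with $d$ averages} consists of statistics $T_j=T_j(\bX_j)\in\R^d$ with $\E_0\|T_j\|^2<\infty$ and a Borel function $g:\R^d\to\R$. Its output is $g(\bar T)$, where $\bar T=m^{-1}\sum_jT_j$.

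Counting averages is meaningful only if $g$ may not rely on their remote digits. Otherwise, several rounded statistics could be packed into one integer in a large base, and all their sums could be read off from one sum. We therefore ask the algorithm to tolerate a perturbation of $\varepsilon$ standard errors, where $0<\varepsilon\le1$. With $\Sigma$ the covariance matrix of $\bar T$ under $F_0$, define
\begin{equation}\label{risk}
\mathcal R_d(\varepsilon)=\inf_{T_1,\dots,T_m,\,g}\ \sup_{F\in\cH}\ \E_F\sup_{\|e\|\le\varepsilon}\big|g(\bar T+\Sigma^{1/2}e)-\gamma(F)\big| .
\end{equation}
For linear $g$, the perturbation adds just $\varepsilon$ times the standard deviation of the estimator under $F_0$.

We now construct the estimator. Let $M_j^{(1)}\ge\dots\ge M_j^{(n)}$ be the order statistics on machine $j$. For real $k\ge1$ put
\begin{equation}\label{H}
H_j(k)=\sum_{i=1}^{\lfloor n/2\rfloor}\frac1k\Big(1-\frac1k\Big)^{i-1}\,i\,\log\frac{M_j^{(i)}}{M_j^{(i+1)}},
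\qquad \bH_j(k)=\big(H_j(2^ik)\big)_{i=0}^{2r},
\end{equation}
with $0^0=1$. This is a weighted Hill estimator of the type introduced by Cs\"org\H{o} et al.\ (1985). With geometric weights, each bias term is a pure power of $k$, even for bounded $k$. The mean of $\bH_j(k)$ is then close to a vector of the form
\[
\mu(\vartheta)=\Big(\gamma+\sum_{l=1}^rc_lx_l^i\Big)_{i=0}^{2r},\qquad
\vartheta=(\gamma,c_1,\dots,c_r,x_1,\dots,x_r)\in\Theta=\R^{r+1}\times I^r,
\]
where $I=[2^\beta,2^\eta]$. We recover $\gamma$ from such a vector by
\[
g_*(y)=\inf_{\vartheta\in\Theta}\big\{\gamma+C_*\|y-\mu(\vartheta)\|_\infty\big\},\qquad C_*=\Big(\frac{2^\beta+1}{2^\beta-1}\Big)^{2r},
\]
and define
\begin{equation}\label{estimator}
\hat\gamma=g_*\Big\{\frac1m\sum_{j=1}^m\bH_j(k_N)\Big\},\qquad k_N=nN^{-1/(2\eta+1)} .
\end{equation}
The requirement $k_N\ge1$ is equivalent to
\begin{equation}\label{range}
m\le n^{2\eta}.
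\end{equation}
As in Chen et al.\ (2022b), it means that each machine contributes at least one exceedance ratio.

\section{Main results}

\subsection{Sufficiency of $2r+1$ averages}

We begin with the mean and variance of the local statistics.

\begin{prop}\label{moments}
For each $F\in\cH$ there are $\alpha_1,\dots,\alpha_r$, depending on $F$ and $n$ but not on $k$, such that for all $1\le k\le4^rn^{2\theta}$,
\[
\Big|\E H_j(k)-\gamma-\sum_{l=1}^r\alpha_l(n/k)^{\rho_l}\Big|\le C(k/n)^\eta,\qquad \mathrm{Var}\,H_j(k)\le C/k .
\]
\end{prop}

\begin{theorem}\label{sufficient}
Assume \eqref{range}. Then
\[
\sup_{F\in\cH}\{\E_F(\hat\gamma-\gamma)^2\}^{1/2}\le CN^{-\theta}\qquad\text{and}\qquad \mathcal R_{2r+1}(\varepsilon)\le CN^{-\theta}.
\]
Every estimator $\tilde\gamma$ based on the oracle sample satisfies $\sup_{F\in\cH}\E_F|\tilde\gamma-\gamma|\ge cN^{-\theta}$.
\end{theorem}

The last statement is the bound of Hall and Welsh (1984), adapted to $\cH$.

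\begin{remark}
The proof uses only that $g_*$ is Lipschitz and that $g_*\{\mu(\vartheta)\}=\gamma$. For $r=1$ one may instead use Aitken's formula in the clipped form $y_0-(y_1-y_0)/(\hat x-1)$. Here $\hat x$ is the point of $I$ nearest to $(y_2-y_1)/(y_1-y_0)$, or any point of $I$ if $y_1=y_0$. No second, higher level of $k$ is needed for estimating $\rho$.
\end{remark}

\subsection{Necessity of $2r+1$ averages}

The exponents in \eqref{exponents} satisfy
\begin{equation}\label{order}
\frac{\beta}{2\beta+1}<\kappa<\theta .
\end{equation}
To see this, put $p=1/(2\beta+1)$ and $x=(2\beta+1)\pi/(4\eta+2)<\pi/2$. The ratio $\sin(px)/\sin x$ is strictly increasing in $x\in(0,\pi)$, because $x\cot x$ is strictly decreasing. Hence $\sin(px)<\sin(px)/\sin x<\sin(p\pi/2)$, and taking arccosines gives \eqref{order}.

\begin{theorem}\label{necessary}
Assume \eqref{range}. For every $d\le2r$ and $0<\varepsilon\le1$,
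\[
\mathcal R_d(\varepsilon)\ge c\,\varepsilon^2\,m^{(\theta-\kappa)/2}\,N^{-\theta}.
\]
Consequently, if $d$ and $\varepsilon$ are fixed and $m\to\infty$, then $\mathcal R_d(\varepsilon)=O(N^{-\theta})$ if and only if $d\ge2r+1$.
\end{theorem}

\begin{remark}
The conclusion persists when $\varepsilon$ tends to zero like a small power of $m$. The proof finds two members of $\cH$, with well separated indices, under which the standardized averages have nearly the same law. Under both, a local sample is within total variation distance $Cm^{-1/4}$ of a Pareto sample. The harmful bias is thus invisible to each machine, although it is large compared with the oracle error.
\end{remark}

\begin{remark}
The loss is due to the exponents being unknown. If they are known, write $\prod_{l}(x-2^{-\rho_l})/(1-2^{-\rho_l})=\sum_ip_ix^i$. By Proposition \ref{moments}, the plain average of $\sum_ip_iH_j(2^ik_N)$ then attains the rate $N^{-\theta}$. So each unknown exponent costs two averages.
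\end{remark}

\subsection{Correcting the bias before averaging}

For the plain average of local estimators we can identify the rate. The lower bound needs no moment condition and no tolerance.

\begin{theorem}\label{plain}
Let $m\ge2$.
\begin{itemize}
\item[(i)] For all measurable real statistics $T_j=T_j(\bX_j)$,
\[
\sup_{F\in\cH}\Pb_F\Big(|\bar T-\gamma|>\frac{c\,n^{-\theta}m^{-\kappa}}{\log m}\Big)>\frac1{50}.
\]
\item[(ii)] If $m\le n^{2\theta(2\beta+1)}$, there is a scale invariant local estimator, the same on all machines, for which
\[
\sup_{F\in\cH}\{\E_F(\bar T-\gamma)^2\}^{1/2}\le Cn^{-\theta}m^{-\kappa}(\log m)^{4r-2}.
\]
\end{itemize}
\end{theorem}

Part (i) covers the one-statistic procedure of Chen et al.\ (2022b) and every modification of its local step.

\begin{remark}
The exponent has a geometric meaning. Let $f(z)$ be the response of a weighted Hill estimator to a bias term $(k/n)^z$. Consistency requires $f(0)=1$. The variance is governed by $f$ on the line $\Re z=-1/2$, and the effect of $R$ by $f$ on the line $\Re z=\eta$. Unknown exponents force $f$ to be small on the segment $[\beta,\eta]$ as well. In the strip between the two lines, the harmonic measure of the left line seen from $0$ is $2\theta$. After the segment is removed, it is $2\kappa$.
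\end{remark}

\begin{remark}
Theorem \ref{plain} also limits bias correction in a single sample. Suppose that an estimator based on $n$ observations has absolute bias at most $B>0$ and standard deviation at most $V\ge2B$ over $\cH$. Averaging $\lceil V^2/B^2\rceil$ independent copies and applying (i) gives
\[
B^{1-2\kappa}V^{2\kappa}\log(V/B)\ge cn^{-\theta}.
\]
See Derumigny and Schmidt-Hieber (2023) for bias-variance inequalities in other models.
\end{remark}

\section{Illustration}

\subsection{Comparison of the rates}

Chen et al.\ (2022b) simulate from a Burr, a Fr\'echet and the absolute Cauchy distribution. Their tail quantile functions are $(t^{1/2}-1)^2$, $-1/\log(1-1/t)$ and $\cot\{\pi/(2t)\}$. For large $D$, these satisfy \eqref{class} with $r=1$ and the values of $\rho_1$ and $\eta$ in Table \ref{table}. The table shows the exponent of $1/m$ in the minimax error over the corresponding classes with $\beta=1/4$.

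\begin{table}[htbp]
\centering
\begin{tabular}{lccccc}
\hline
Class containing & $\rho_1$ & $\eta$ & Plain average & Two averages & Three averages\\
\hline
Burr & $-1/2$ & 1 & $0.250$ & at most $0.292$ & $0.333$\\
Fr\'echet & $-1$ & 2 & $0.262$ & at most $0.331$ & $0.400$\\
Absolute Cauchy & $-2$ & 4 & $0.266$ & at most $0.355$ & $0.444$\\
\hline
\end{tabular}
\caption{The exponents $\kappa$, $(\theta+\kappa)/2$ and $\theta$ for $\beta=1/4$, to three decimals.}
\label{table}
\end{table}

The three distributions satisfy \eqref{class} with $\eta$ arbitrarily large if $r$ and $D$ are large enough. As $\eta\to\infty$, the oracle exponent $\theta$ tends to $1/2$, whereas $\kappa$ tends to $\pi^{-1}\arccos\{1/(2\beta+1)\}$. For $\beta=1/2$ this limit is $1/3$. Removing more terms locally therefore cannot close the gap.

\subsection{One transmission per machine}

The lower bounds restrict the number of averages that the central machine forms. They do not require each machine to contribute to all of them. If $m\ge2r+1$, divide the machines into groups $0,\dots,2r$ of nearly equal size, and let the machines in group $i$ send only $H_j(2^ik_N)$. The group averages have the same means as the averages in \eqref{estimator}, and their variances are larger by a factor of at most $4r+2$. Applying $g_*$ to them gives the rate $N^{-\theta}$ again. One transmitted number per machine thus suffices, provided that $2r+1$ separate averages are kept.

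\section{Discussion}

The upper bound in Theorem \ref{sufficient} extends to heterogeneous machines. Let machine $j$ hold $n_j\ge n_0$ observations from $F_j\in\cH$, where the $F_j$ share $\gamma$ and the $\rho_l$ but have their own scales, coefficients and remainders. Put $N=\sum_jn_j$ and assume that $k_j=n_jN^{-1/(2\eta+1)}\ge1$. By Proposition \ref{moments}, the vector $\sum_j(n_j/N)\bH_j(k_j)$ has mean within $CN^{-\theta}$ of some $\mu(\vartheta)$ with the true $\gamma$, and variances at most $CN^{-2\theta}$. Applying $g_*$ gives the rate $N^{-\theta}$.

Our results concern worst-case rates, with $r$, $\beta$ and $\eta$ given. The least favourable distributions depend on $m$ and $n$, so the lower bounds do not exclude an oracle limit law at a fixed $F$. The constants have not been optimized, and we make no claim about finite sample performance.

Some questions remain open. For $2\le d\le2r$, we place the exponent of $1/m$ between $\kappa$ and $(\theta+\kappa)/2$ in the range of Theorem \ref{plain}(ii), but do not determine it. For the plain average, we do not know the exact power of $\log m$, or whether the lower bound is attained for larger $m$.

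\appendix
\section{Proofs}

\subsection{Preliminary}

\begin{lemma}\label{interpolation}
(i) The function $g_*$ is $C_*$-Lipschitz for $\|\cdot\|_\infty$, and $g_*\{\mu(\vartheta)\}=\gamma$ on $\Theta$.

(ii) For each real $\varphi\in C^{2r-1}(I)$ there is $g_\varphi:\R^{2r+1}\to\R$, with Lipschitz constant at most $C\max_{0\le i\le2r-1}\|\varphi^{(i)}\|_\infty$, such that $g_\varphi\{\mu(\vartheta)\}=\sum_lc_l\varphi(x_l)$ on $\Theta$.
\end{lemma}

\begin{proof}
For a polynomial $P(x)=\sum_{i=0}^{2r}p_ix^i$ we have $\sum_ip_i\mu_i(\vartheta)=\gamma P(1)+\sum_lc_lP(x_l)$. Let $\vartheta,\vartheta'\in\Theta$, and let $\mathcal X$ be the set of their nodes $x_l,x_l'$. It has at most $2r$ elements.

For (i), take $P(x)=\prod_{\xi\in\mathcal X}(x-\xi)/(1-\xi)$. Then $\sum_i|p_i|\le C_*$, so $|\gamma-\gamma'|\le C_*\|\mu(\vartheta)-\mu(\vartheta')\|_\infty$. This gives $g_*\{\mu(\vartheta)\}=\gamma$. An infimum of $C_*$-Lipschitz functions that is finite at one point is $C_*$-Lipschitz. (This is McShane's extension.)

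For (ii), take $P(x)=(x-1)P_1(x)$, where $P_1$ interpolates $\varphi(x)/(x-1)$ on $\mathcal X$. Divided differences are bounded by derivatives, so Newton's formula gives $\sum_i|p_i|\le C\max_{i\le 2r-1}\|\varphi^{(i)}\|_\infty$. Hence $\sum_lc_l\varphi(x_l)$ is a Lipschitz function of $\mu(\vartheta)$ with this constant. Extend it as in (i).
\end{proof}

The next two lemmas use the entire function and the slit strip
\[
\zeta(z)=\frac{\sin\{(2z+1)\pi/(4\eta+2)\}}{\sin\{(2\beta+1)\pi/(4\eta+2)\}},\qquad
\Omega=\{-1/2<\Re z<\eta\}\setminus[\beta,\eta).
\]
The identity $\sin(x+iy)=\sin x\cosh y+i\cos x\sinh y$ shows that $\zeta$ maps $\Omega$ into $\{\Re w>0\}\setminus[1,\infty)$. It maps the line $\Re z=-1/2$ into the imaginary axis, and it maps both $[\beta,\eta]$ and the line $\Re z=\eta$ into $[1,\infty)$. Also $\arccos\zeta(0)=\pi\kappa$.

The first of these lemmas says that a change of $\gamma$ can be imitated by a mixture of bias terms and a remainder. Its proof is an instance of Carleman's formula in complex analysis.

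\begin{lemma}\label{decomposition}
For each $Q\ge1$ there is a decomposition into real terms
\begin{equation}\label{decomp}
s=\nu_0+\int_\beta^\eta e^{-zs}\,\nu(dz)+v(s)+q(s),\qquad s\in\R,
\end{equation}
with the following properties. The constant $\nu_0$ and the signed measure $\nu$ satisfy $|\nu_0|+\|\nu\|_{TV}\le CQ^{2\kappa}$. The function $v$ is entire, with $|v(s)|\le CQ^{2\kappa}e^{-\eta\Re s}$ for $|\Im s|\le1$. The function $q$ is smooth, and
\[
\Big\{\int_\R(q^2+q'^2)e^{-s}\,ds\Big\}^{1/2}\le CQ^{2\kappa-1}.
\]
\end{lemma}

\begin{proof}
The function $\psi=(2/\pi)\arccos\zeta$ is analytic in $\Omega$. It is continuous up to the boundary when the two sides of the slit are treated separately. We have $0\le\Re\psi\le1$, with $\Re\psi=1$ on the left line and $\Re\psi=0$ on the rest of the boundary. Put $G(z)=e^{z^2}Q^{2\kappa-\psi(z)}$. Then $G(0)=1$ and $|G'(0)|\le C\log Q\le CQ^{2\kappa}$. Since $G$ has Gaussian decay as $|\Im z|\to\infty$, the residue theorem gives
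\[
s=G'(0)-\frac1{2\pi i}\int_{\partial\Omega}\frac{G(z)}{z^2}e^{-zs}\,dz .
\]
Let $\nu_0=G'(0)$, and let the other three terms of \eqref{decomp} be the contributions of the slit, the right line and the left line. Each is real because $G(\bar z)=\overline{G(z)}$. On the slit and the right line, $|G(z)|\le CQ^{2\kappa}e^{-(\Im z)^2}$, which gives the claims about $\nu$ and $v$. On the left line $z=-1/2+i\xi$ we have $|G(z)|\le CQ^{2\kappa-1}e^{-\xi^2}$, and
\[
e^{-s/2}q(s)=\frac1{2\pi}\int_\R \frac{G(z)}{z^2}e^{-i\xi s}\,d\xi .
\]
The same formula with an extra factor $-z$ holds for $q'$. Plancherel's theorem completes the proof.
\end{proof}

\begin{lemma}\label{kernel}
Let $m\ge m_0$ and $\tau_0=m^{-1/(2\beta+1)}$. There is a continuous real function $K$ on $[\tau_0,1]$ with
\[
|K(\tau)|\le Cm^{-\kappa}\min\{\tau^{-\eta},(m\tau)^{1/2}\},
\]
such that $f(z)=\int_{\tau_0}^1K(\tau)\tau^{z-1}d\tau$ satisfies $f(0)=1$ and
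\[
|f^{(i)}(z)|\le Cm^{-\kappa}(\log m)^{4r-2},\qquad z\in[\beta,\eta],\quad 0\le i\le2r-1 .
\]
\end{lemma}

\begin{proof}
Put $\ell=\log m$ and $\Psi(z)=\cosh\{\pi^{-1}\ell\arccos\zeta(z)\}$. The boundary values of $\arccos$ on the two sides of $[1,\infty)$ are opposite and purely imaginary, and $\cosh$ is even. Hence $\Psi$ is analytic on the strip $-1/2\le\Re z\le2\eta+1/2$, where $\Re\zeta\ge0$. It satisfies $|\Psi|\le\sqrt m$ on this strip, and $|\Psi|\le1$ on the line $\Re z=\eta$. By the three lines theorem,
\[
|\Psi(z)|\le m^{|\Re z-\eta|/(2\eta+1)} .
\]
Also $\Psi(0)=\cosh(\kappa\ell)\ge m^\kappa/2$.

If $x=\Re\arccos w$, then $2\cos x=|w+1|-|w-1|$, so $1-\cos x$ is at most the distance from $w$ to $[1,\infty)$. It follows that $|\Psi|\le C$ within distance $\ell^{-2}$ of $[\beta,\eta]$. By Cauchy's estimates, the function $f_1(z)=e^{z^2}\Psi(z)/\Psi(0)$ satisfies $|f_1^{(i)}|\le Cm^{-\kappa}\ell^{2i}$ on $[\beta,\eta]$.

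For $\tau>0$ define $K_1(\tau)=(2\pi i)^{-1}\int_{\Re z=x}f_1(z)\tau^{-z}dz$. This is real and does not depend on $x\in[-1/2,2\eta+1/2]$. The choices $x=-1/2$, $\eta$ and $\eta+1/\ell$ give
\[
|K_1(\tau)|\le Cm^{-\kappa}\min\{(m\tau)^{1/2},\ \tau^{-\eta},\ \tau^{-\eta-1/\ell}\}.
\]
By Mellin inversion, $f_1(z)=\int_0^\infty K_1(\tau)\tau^{z-1}d\tau$ inside the strip. Let $f_2$ be the same integral over $[\tau_0,1]$. For $z\in[\beta,\eta]$, the omitted ranges contribute
\[
|f_1^{(i)}(z)-f_2^{(i)}(z)|\le Cm^{-\kappa}\big(\sqrt m\,\tau_0^{\beta+1/2}\ell^i+\ell^{i+1}\big)\le Cm^{-\kappa}\ell^{i+1}.
\]
Similarly $|1-f_2(0)|\le Cm^{-\kappa}\{(m\tau_0)^{1/2}+1\}\le Cm^{\beta/(2\beta+1)-\kappa}$. By \eqref{order}, this is at most $1/2$ for $m\ge m_0$. Take $K=K_1/f_2(0)$.
\end{proof}

We next construct perturbations of the Pareto law. Call a function
\[
u(s)=b_0+bs+\sum_{l=1}^rb_le^{-z_ls}+v(s)
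\]
\emph{admissible with slope $b$} if the following hold:
\begin{itemize}
\item the coefficients are real and $z_l\in[\beta,\eta]$;
\item $v$ is entire and real on $\R$, with $|v(s)|\le b_*e^{-\eta\Re s}$ for $|\Im s|\le1$;
\item $|b|+b_*+\sum_{l=0}^r|b_l|\le1$, and either $b=0$ or $v=0$.
\end{itemize}
For an integer $J$ with $n^\theta\le J\le n^\eta$, put
\[
\sigma^2=nJ^{-1/\theta}\le1,\qquad y_0=\eta^{-1}\log J,\qquad \chi(y)=(1-e^{-2\eta y})^{J^2}.
\]
For any smooth $u$ and a sample $X_1,\dots,X_n$, define
\[
h_u(y)=J^{-1}u(y-y_0)\chi(y),\qquad S(u)=\sum_{i=1}^n(h_u-h_u')(\log X_i).
\]
Below, $\|\cdot\|_p$ is the $L^p$ norm for a sample of size $n$ from $F_0$.

\begin{lemma}\label{perturbation}
There is a constant $\lambda_0>0$, depending only on $(r,\beta,\eta,D)$, such that the following holds for every admissible $u$ and every real $\lambda$ with $|\lambda|\le\lambda_0$.
\begin{itemize}
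\item[(i)] The formula $\log U(e^y)=y+\lambda h_u(y)$, $y>0$, defines a distribution $F_{\lambda,u}\in\cH$ with index $1+\lambda b/J$.
\item[(ii)] The law of a sample of size $n$ from $F_{\lambda,u}$ has a density $L_\lambda=1+\sum_{p\ge1}\lambda^pL^{[p]}$ relative to its law under $F_0$. Here $L^{[1]}=S(u)$ and $\|L^{[p]}\|_4\le C\{\sigma/(2\lambda_0)\}^p$. In particular,
\begin{equation}\label{linear}
\|L_\lambda-1\|_4\le C|\lambda|\sigma,\qquad \|L_\lambda-1-\lambda S(u)\|_4\le C\lambda^2\sigma^2 .
\end{equation}
\end{itemize}
Moreover, for every smooth real $u$, admissible or not,
\begin{equation}\label{score}
\|S(u)\|_2^2\le C\sigma^2\int_\R(u^2+u'^2)e^{-s}\,ds .
\end{equation}
\end{lemma}

\begin{proof}
Write $h=h_u$. For $x\ge0$ put $s=x-y_0$, $s_+=\max(s,0)$ and $\omega=\exp(-e^{-2\eta s}/8)$. With $\delta_0=\min\{1,1/(8\eta)\}$, let $\varrho=\delta_0(1+s_+)$ if $v=0$, and $\varrho=\delta_0$ otherwise. We claim that
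\begin{equation}\label{disc}
|h(y)|\le CJ^{-1}\varrho\,\omega\qquad\text{for complex $y$ with }|y-x|\le\varrho .
\end{equation}
If $s\ge0$, then $\Re(y-y_0)\ge-1$. Hence $|\chi(y)|\le\exp(J^2|e^{-2\eta y}|)\le C$ and $|u(y-y_0)|\le C\varrho$, while $\omega\ge e^{-1/8}$. If $s<0$, then $w=e^{-2\eta y}$ satisfies $|\arg w|\le1/4$ and $|w|\le e^{1/4}$, so that $|1-w|^2\le1-|w|/2$. Hence $|\chi(y)|\le\exp(-J^2|w|/4)\le\exp(-e^{-2\eta s}/6)$, while $|u(y-y_0)|\le Ce^{-\eta s}$. This proves \eqref{disc}. Cauchy's estimate then gives $|h'(y)|\le CJ^{-1}\omega$ for $|y-x|\le\varrho/2$.

Let $\lambda$ be complex with $|\lambda|<3\lambda_0J$. If $\lambda_0$ is small, the map $y\mapsto x-\lambda h(y)$ sends the disc $|y-x|\le\varrho/2$ into itself and has derivative at most $1/2$ in modulus. Its fixed point $y_\lambda$ is a uniform limit of iterates and is therefore analytic in $\lambda$. Put
\[
\ell_\lambda(x)=\frac{\exp\{\lambda h(y_\lambda)\}}{1+\lambda h'(y_\lambda)} .
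\]
For real $\lambda$, the function $y+\lambda h(y)$ vanishes at $0$ and has derivative at least $1/2$ on $[-\delta_0/2,\infty)$. Thus $F_{\lambda,u}$ is a distribution on $[1,\infty)$, and its density relative to $F_0$ at the point $e^x$ is $\ell_\lambda(x)$.

To prove (i), let $t=e^x$, so that $J^{-1}e^{-zs}=J^{z/\eta-1}t^{-z}$. Then \eqref{class} holds with $\gamma=1+\lambda b/J$, $|a_l|\le|\lambda|$ for $l\ge1$, and
\[
R(t)=\lambda J^{-1}\big[v(s)-u(s)\{1-\chi(x)\}\big].
\]
Since $0\le1-\chi(x)\le\min(1,e^{-2\eta s})$, we get $|R(t)|\le C|\lambda|J^{-1}e^{-\eta s}=C|\lambda|t^{-\eta}$. This gives (i) for small $\lambda_0$.

To prove (ii), return to complex $\lambda$. For small $\lambda_0$, the bounds on $h$ and $h'$ give
\[
|\ell_\lambda(x)-1|\le C|\lambda|J^{-1}(1+s_+)e^{s_+/8}\omega .
\]
Under $F_0$, the variable $\log X$ has density $e^{-x}=J^{-1/\eta}e^{-s}$. Since $1/\theta=2+1/\eta$, we obtain
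\[
\E_0|\ell_\lambda-1|^2+\E_0|\ell_\lambda-1|^4\le C|\lambda|^2\sigma^2/n .
\]
The function $\E_0\ell_\lambda$ is analytic in $\lambda$ and equals $1$ for real $\lambda$, hence for all $\lambda$. The inequality $|1+\xi|^4\le1+4\Re\xi+C(|\xi|^2+|\xi|^4)$ now gives $\E_0|\ell_\lambda|^4\le1+C|\lambda|^2\sigma^2/n$. As $J\le n^\eta$, we have $1/\sigma\le J$. So $L_\lambda=\prod_i\ell_\lambda(\log X_i)$ is analytic on $|\lambda|\le2\lambda_0/\sigma$, with $\|L_\lambda\|_4\le C$ there. Cauchy's formula and Minkowski's inequality bound its Taylor coefficients as claimed. Differentiating at $\lambda=0$ gives $L^{[1]}=S(u)$.

Finally, suppose that the integral in \eqref{score} is finite. The summands of $S(u)$ have mean $\int_0^\infty(h-h')e^{-y}dy=h(0)=0$. Then \eqref{score} follows from $0\le\chi\le1$ and $0\le\chi'\le2\eta$ on $[0,\infty)$.
\end{proof}

Both lower bounds for DC algorithms use the following notation. Given centred statistics $W_j=W_j(\bX_j)$ and a function $\xi$ of one local sample, put $\langle\xi\rangle=\sum_j\E_0\{W_j\,\xi(\bX_j)\}$ and $\Lambda(u)=\langle S(u)\rangle$. By the Cauchy--Schwarz inequality,
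\begin{equation}\label{CS}
\|\langle\xi\rangle\|\le\Big(m\sum_j\E_0\|W_j\|^2\Big)^{1/2}\|\xi\|_2 .
\end{equation}
Write $\iota(s)=s$ and $e_z(s)=e^{-zs}$. By dominated convergence, $z\mapsto\Lambda(e_z)$ is continuous on $[\beta,\eta]$. Linearity, Fubini's theorem and \eqref{decomp} give
\begin{equation}\label{Lambda}
\Lambda(\iota)=\nu_0\Lambda(1)+\int_\beta^\eta\Lambda(e_z)\,\nu(dz)+\Lambda(v)+\Lambda(q).
\end{equation}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Proposition \ref{moments}]
We may take $M_j^{(i)}=U(1/V_i)$, where $V_1<\dots<V_n$ are uniform order statistics. Put $z_l=-\rho_l$ and $\phi(x)=-\gamma\log x+\sum_la_lx^{z_l}$, so that $\log M_j^{(i)}=a_0+\phi(V_i)+R(1/V_i)$. Split $H_j(k)=H^\phi+H^R$ accordingly.

Let $p=1/k$ and $n'=\lfloor n/2\rfloor$. Summation by parts gives $H_j(k)=\sum_{i=1}^{n'+1}w_i\log M_j^{(i)}$, where $w_1=p$,
\[
w_i=p(1-p)^{i-1}-(i-1)p^2(1-p)^{i-2}\quad(2\le i\le n'),\qquad w_{n'+1}=-n'p(1-p)^{n'-1}.
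\]
Thus $|w_i|\le Ck^{-1}e^{-i/(2k)}$ for $i\le n'$, and $|w_{n'+1}|\le Ce^{-n'/(2k)}$. Since $1\le k\le Cn'$,
\begin{equation}\label{weights}
\sum_i|w_i|\,i^\eta\le Ck^\eta,\qquad \sum_i|w_i|\,i^{-1/2}\le Ck^{-1/2}.
\end{equation}
For $i\le n'+1$, the beta distribution of $V_i$ gives
\[
\E\frac{V_i^{2\eta}}{(1-V_i)^2}=\frac{\Gamma(i+2\eta)\,\Gamma(n-i-1)\,\Gamma(n+1)}{\Gamma(i)\,\Gamma(n-i+1)\,\Gamma(n-1+2\eta)}\le C(i/n)^{2\eta}.
\]
By \eqref{weights}, $\{\E(H^R)^2\}^{1/2}\le C(k/n)^\eta$, which is at most $Ck^{-1/2}$ in the stated range of $k$. Next, $\phi$ is a $C$-Lipschitz function of $\log x$ on $(0,1]$, and $\mathrm{Var}(\log V_i)=\sum_{l=i}^nl^{-2}\le2/i$. Hence $\mathrm{Var}\,\phi(V_i)\le C/i$, and \eqref{weights} gives $\mathrm{Var}\,H^\phi\le C/k$.

It remains to compute $\E H^\phi$. We have $\E\{i\log(V_{i+1}/V_i)\}=1$ and, for $z>0$,
\[
\E\{i(V_i^z-V_{i+1}^z)\}=-\frac{z\,\Gamma(n+1)}{\Gamma(n+1+z)}\frac{\Gamma(i+z)}{\Gamma(i)},\qquad
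\sum_{i=1}^\infty p(1-p)^{i-1}\frac{\Gamma(i+z)}{\Gamma(i)}=\Gamma(1+z)k^z .
\]
Extending the sum for $\E H^\phi$ from $i\le n'$ to all $i\geq 1$ changes it by at most $C\sum_ip(1-p)^{i-1}(i/n)^\eta\le C(k/n)^\eta$. The claim follows with
\[
\alpha_l=-a_lz_l\,\Gamma(1+z_l)\,n^{z_l}\,\Gamma(n+1)/\Gamma(n+1+z_l). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sufficient}]
We have $1\le k_N\le n^{2\theta}$ and $(k_N/n)^\eta=(mk_N)^{-1/2}=N^{-\theta}$. Take $T_j=\bH_j(k_N)$, $c_l=\alpha_l(n/k_N)^{\rho_l}$ and $x_l=2^{-\rho_l}$. Proposition \ref{moments} gives $\E_F\|\bar T-\mu(\vartheta)\|^2\le CN^{-2\theta}$ and $\mathrm{tr}\,\Sigma\le CN^{-2\theta}$. Both upper bounds follow from Lemma \ref{interpolation}(i).

For the lower bound, apply Lemma \ref{perturbation} with $N$ in place of $n$, $J=\lceil N^\theta\rceil$ and $u=\iota$. For a small constant $\lambda>0$, the oracle samples from $F_0$ and $F_{\lambda,u}$ are within total variation distance $1/2$, while the indices differ by $\lambda/J$. The two expected absolute errors of any estimator therefore sum to at least $\lambda/(2J)$.
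\end{proof}

\begin{proof}[Proof of Theorem \ref{necessary}]
Fix an algorithm. Put $W_j=\Sigma^{-1/2}(T_j-\E_0T_j)/m$, using the pseudo-inverse if $\Sigma$ is singular. Then $\sum_j\E_0\|W_j\|^2\le d$. Also $\bar T=\E_0\bar T+\Sigma^{1/2}\sum_jW_j$ almost surely under $F_0$, and hence under each $F_{\lambda,u}$. Take $J=\lceil(n\sqrt m)^\theta\rceil$. Then $\sigma\le m^{-1/4}$, and $J\le n^\eta$ by \eqref{range}. Apply Lemma \ref{decomposition} with $Q=m^{1/4}$.

\emph{Step 1: choice of two distributions.} The set $\{\pm\|\nu\|_{TV}\Lambda(e_z):\beta\le z\le\eta\}\subset\R^d$ is compact and symmetric, and its convex hull contains $\int\Lambda(e_z)\nu(dz)$. Each point of the hull lies on a segment from the origin to a boundary point. By Carath\'eodory's theorem in a supporting hyperplane, a boundary point is a convex combination of at most $d$ points of the set. Since $d\le2r$, there are $z_l\in[\beta,\eta]$ and $w_l\in\R$ with
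\[
\int_\beta^\eta\Lambda(e_z)\,\nu(dz)=\sum_{l=1}^{2r}w_l\Lambda(e_{z_l}),\qquad\sum_{l=1}^{2r}|w_l|\le\|\nu\|_{TV}.
\]
We give $r$ of these terms to each distribution. Let
\[
u_1=b\Big(\iota-\sum_{l=1}^rw_le_{z_l}\Big),\qquad u_2=b\Big(\nu_0+v+\sum_{l=r+1}^{2r}w_le_{z_l}\Big),\qquad b=cQ^{-2\kappa}.
\]
For small $c$ both functions are admissible, with slopes $b$ and $0$. By \eqref{Lambda}, \eqref{CS} and \eqref{score},
\begin{equation}\label{match}
\|\Lambda(u_1)-\Lambda(u_2)\|=b\|\Lambda(q)\|\le C\sqrt m\,\sigma/Q\le C .
\end{equation}
For $0<\lambda\le\lambda_0$, let $F_i=F_{\lambda,u_i}\in\cH$, $i=1,2$. Then
\begin{equation}\label{gap}
\gamma(F_1)-\gamma(F_2)=\lambda b/J\ge c\lambda\,m^{(\theta-\kappa)/2}N^{-\theta}.
\end{equation}

\emph{Step 2: truncation.} Let $L^{(1)}$ and $L^{(2)}$ be the two likelihood ratios of a local sample, and put $\Delta=|L^{(1)}-1|+|L^{(2)}-1|$. By \eqref{linear}, $\|\Delta\|_4\le C\lambda m^{-1/4}$. Let $\cG=\{\Delta\le C_1\lambda\}$, and assume that $C_1\lambda\le1$. For a large enough constant $C_1$,
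\[
\Pb_{F_i}(\cG^c)\le\E_0\{(1+\Delta)\one_{\cG^c}\}\le\frac{2\|\Delta\|_4^4}{(C_1\lambda)^4}\le\frac1{8m},\qquad
\|\Delta\one_{\cG^c}\|_2\le\frac{\|\Delta\|_4^2}{C_1\lambda}\le\frac{C\lambda}{\sqrt m}.
\]
Together with \eqref{linear}, \eqref{CS} and \eqref{match}, this yields
\begin{equation}\label{mean}
\big\|\langle(L^{(1)}-L^{(2)})\one_\cG\rangle\big\|\le C\lambda+C\sqrt m\,\lambda^2\sigma^2+C\lambda\le C\lambda .
\end{equation}

\emph{Step 3: coupling.} Independently for each $j$, let $(\bX_j,\bX_j')$ be a maximal coupling of local samples from $F_1$ and $F_2$. Restricted to the event that they differ, their laws have densities $(L^{(1)}-L^{(2)})_+$ and $(L^{(2)}-L^{(1)})_+$. Put $Z_j=(W_j\one_\cG)(\bX_j')-(W_j\one_\cG)(\bX_j)$. Then
\[
\sum_j\E\|Z_j\|^2\le2\sum_j\E_0\big\{\|W_j\|^2\,\one_\cG\,|L^{(1)}-L^{(2)}|\big\}\le2dC_1\lambda,
\]
and $\|\sum_j\E Z_j\|\le C\lambda$ by \eqref{mean}. By independence, $\E\|\sum_jZ_j\|^2\le C\lambda$. Choose $\lambda=c\varepsilon^2$, with $c$ so small that the earlier restrictions on $\lambda$ hold and $\Pb(\|\sum_jZ_j\|>\varepsilon)\le1/4$.

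With probability at least $1/2$, all $2m$ local samples lie in $\cG$ and $\|\sum_jZ_j\|\le\varepsilon$. On this event, the two vectors of averages satisfy $\bar T'=\bar T+\Sigma^{1/2}e$ for some $\|e\|\le\varepsilon$. Therefore
\[
\sup_{\|e\|\le\varepsilon}|g(\bar T+\Sigma^{1/2}e)-\gamma(F_1)|+|g(\bar T')-\gamma(F_2)|\ge\gamma(F_1)-\gamma(F_2).
\]
Taking expectations and using \eqref{gap} proves the bound. The last statement follows from \eqref{order} and Theorem \ref{sufficient}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{plain}(i)]
Suppose that $\delta>0$ and $\Pb_F(|\bar T-\gamma(F)|>\delta)\le1/50$ for all $F\in\cH$. It suffices to show that $\delta\ge cn^{-\theta}m^{-\kappa}/\log m$.

\emph{Step 1: reduction to bounded summands.} Let $Y_j=T_j/m$, let $Y_j'$ be independent copies, and let $\mathrm{med}_j(F)$ be a median of $Y_j$. By L\'evy's inequality for symmetric summands,
\[
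\Pb_F\Big(\max_j|Y_j-Y_j'|>2\delta\Big)\le2\,\Pb_F\Big(\Big|\sum_j(Y_j-Y_j')\Big|>2\delta\Big)\le0.08 .
\]
By independence, $\sum_j\Pb_F(|Y_j-Y_j'|>2\delta)\le-\log0.92<0.1$. The weak symmetrization inequality then gives
\begin{equation}\label{medians}
\sum_j\Pb_F\{|Y_j-\mathrm{med}_j(F)|>2\delta\}\le0.2 .
\end{equation}
Call $F\in\cH$ \emph{near} if local samples from $F$ and $F_0$ are within total variation distance $1/2$. For near $F$, \eqref{medians} forces $|\mathrm{med}_j(F)-\mathrm{med}_j(F_0)|\le4\delta$. Let $\tilde Y_j$ be $Y_j$ clipped to the interval $\mathrm{med}_j(F_0)\pm6\delta$, and put $\tilde T=\sum_j\tilde Y_j$. Then $\Pb_F(|\tilde T-\gamma(F)|\le\delta)\ge0.78$ for every near $F$.

The centred summands of $\tilde T$ are bounded by $12\delta$. By the Berry--Esseen theorem, an interval of length $2\delta$ has probability at most $C\delta/(\mathrm{Var}_F\tilde T)^{1/2}$. This and Chebyshev's inequality show that, for near $F$,
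\begin{equation}\label{biasvar}
\mathrm{Var}_F\tilde T\le C\delta^2,\qquad|\E_F\tilde T-\gamma(F)|\le C\delta .
\end{equation}

\emph{Step 2: the derivative of the bias.} Take $J=\lceil n^\theta\rceil$ and $W_j=\tilde Y_j-\E_0\tilde Y_j$. By \eqref{CS} and \eqref{biasvar}, $|\langle\xi\rangle|\le C\sqrt m\,\delta\|\xi\|_2$. Let $u$ be admissible with slope $b$. By \eqref{linear}, there is a constant $\lambda_1\in(0,\lambda_0]$ such that $F_{\lambda,u}$ is near for $|\lambda|\le\lambda_1$. For these $\lambda$, Lemma \ref{perturbation} and \eqref{biasvar} give
\[
\Big|\sum_{p\ge1}\lambda^p\langle L^{[p]}\rangle-\frac{\lambda b}{J}\Big|=\Big|\E_{F_{\lambda,u}}\tilde T-\E_0\tilde T-\frac{\lambda b}J\Big|\le C\delta .
\]
The $p$th term of the series is at most $C\sqrt m\,\delta\,2^{-p}$ in absolute value. Truncating at $p_0=\lceil\log_2m\rceil$ therefore leaves a polynomial $P$, of degree at most $p_0$, with $|P|\le C\delta$ on $[-\lambda_1,\lambda_1]$. Bernstein's inequality $|P'(0)|\le p_0\lambda_1^{-1}\max_{[-\lambda_1,\lambda_1]}|P|$ yields
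\begin{equation}\label{derivative}
|\Lambda(u)-b/J|\le C\delta\log m .
\end{equation}

\emph{Step 3: conclusion.} Apply Lemma \ref{decomposition} with $Q=\sqrt m$. The function $\iota$ is admissible with slope $1$. The functions $1$, $e_z$ and $cQ^{-2\kappa}v$ are admissible with slope $0$. Inserting \eqref{derivative} and \eqref{score} into \eqref{Lambda} gives
\[
\frac1J\le CQ^{2\kappa}\delta\log m+C\sqrt m\,\delta\,Q^{2\kappa-1}\le Cm^\kappa\delta\log m . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{plain}(ii)]
Put $k_0=n^{2\theta}$. For $m<m_0$, take $T_j=g_*\{\bH_j(k_0)\}$ and apply Theorem \ref{sufficient} to each machine separately. For $m\ge m_0$, take $K$, $f$ and $\tau_0$ from Lemma \ref{kernel}. The assumption on $m$ says that $k_0\tau_0\ge1$. With $\varphi(x)=f(\log_2x)$, define
\[
T_j=\int_{\tau_0}^1K(\tau)H_j(k_0\tau)\frac{d\tau}\tau-g_\varphi\{\bH_j(k_0)\}=:I_1-I_2 .
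\]
This statistic is scale invariant. Let $c_l=\alpha_l(n/k_0)^{\rho_l}$. By Proposition \ref{moments}, for $\tau_0\le\tau\le4^r$,
\[
\Big|\E H_j(k_0\tau)-\gamma-\sum_lc_l\tau^{-\rho_l}\Big|\le Cn^{-\theta}\tau^\eta,\qquad
\{\mathrm{Var}\,H_j(k_0\tau)\}^{1/2}\le Cn^{-\theta}\tau^{-1/2}.
\]
Put $\delta=n^{-\theta}m^{-\kappa}(\log m)^{4r-2}$. The two bounds on $K$, Minkowski's inequality and $f(0)=1$ give
\[
\Big|\E I_1-\gamma-\sum_lc_lf(-\rho_l)\Big|\le C\delta,\qquad\mathrm{Var}\,I_1\le Cm\delta^2 .
\]
With $x_l=2^{-\rho_l}$, we also have $\E\|\bH_j(k_0)-\mu(\vartheta)\|^2\le Cn^{-2\theta}$. Lemma \ref{interpolation}(ii) and the bounds on the derivatives of $f$ then give
\[
\E\Big\{I_2-\sum_lc_lf(-\rho_l)\Big\}^2\le C\delta^2 .
\]
Thus $T_j$ has absolute bias at most $C\delta$ and variance at most $Cm\delta^2$. Hence $\E(\bar T-\gamma)^2\le C\delta^2$, uniformly over $\cH$.
\end{proof}

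\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Banerjee, M., Durot, C. and Sen, B. (2019). Divide and conquer in nonstandard problems and the super-efficiency phenomenon. \emph{Ann. Statist.} 47.

Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. \emph{Ann. Statist.} 32.

Carpentier, A. and Kim, A. K. H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. \emph{Statist. Sinica} 25.

Chen, L., Li, D. and Zhou, C. (2022a). Distributed inference for the extreme value index. \emph{Biometrika} 109.

Chen, L., Li, D. and Zhou, C. (2022b). Adapting the Hill estimator to distributed inference: dealing with the bias. \emph{Extremes} 25. arXiv:2112.10329.

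Cohen, A., Dahmen, W. and DeVore, R. (2009). Compressed sensing and best $k$-term approximation. \emph{J. Amer. Math. Soc.} 22.

Cs\"org\H{o}, S., Deheuvels, P. and Mason, D. (1985). Kernel estimates of the tail index of a distribution. \emph{Ann. Statist.} 13.

Daouia, A., Padoan, S. A. and Stupfler, G. (2021). Optimal pooling and distributed inference for the tail index and extreme quantiles. arXiv:2111.03173.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51.

Drees, H. (2001). Minimax risk bounds in extreme value theory. \emph{Ann. Statist.} 29.

Feuerverger, A. and Hall, P. (1999). Estimating a tail exponent by modelling departure from a Pareto distribution. \emph{Ann. Statist.} 27.

Gomes, M. I., Martins, M. J. and Neves, M. (2000). Alternatives to a semi-parametric estimator of parameters of rare events: the jackknife methodology. \emph{Extremes} 3.

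Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. \emph{Ann. Statist.} 12.

Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Ann. Statist.} 3.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. \emph{J. Math. and Phys.} 34.

Szab\'o, B. and van Zanten, H. (2019). An asymptotic analysis of distributed nonparametric methods. \emph{J. Mach. Learn. Res.} 20.

Volgushev, S., Chao, S.-K. and Cheng, G. (2019). Distributed inference for quantile regression processes. \emph{Ann. Statist.} 47.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48.

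Zhang, Y., Duchi, J. C. and Wainwright, M. J. (2013). Communication-efficient algorithms for statistical optimization. \emph{J. Mach. Learn. Res.} 14.

Zhou, Z. (2026). Honest confidence sets for the tail index under second-order bias of unknown exponent. arXiv:2612.08077.

\endgroup
\end{document}
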